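# A Sharp Threshold for Polynomial-Time Inference with Many Treatments and Possibly Invalid Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voting rules give robust confidence intervals for several treatment effects when some instruments are invalid, but counting the votes takes time exponential in the number of treatments. We determine when this cost can be avoided. Suppose there are $p_d$ treatments and $p_d^{\,a}$ instruments, with $a>1$ and $2j<a<2j+2$, and that at least a fraction $\nu$ of the instruments is valid. The critical fraction is $\nu_j=(2j)!!/(2j+1)!!$, that is, $1,\ 2/3,\ 8/15,\ 16/35,\dots$. Above it, we construct a polynomial-time confidence set that has finite-sample coverage for every relevance matrix and parametric length for Gaussian relevance coefficients. Below it, under a standard hardness conjecture that we verify for low-degree polynomials, no polynomial-time procedure with this coverage is informative, even when every instrument is valid. In particular, using every valid fraction above one half requires about $p_d^6$ instruments. The barrier disappears if votes are weighted. When the valid instruments carry a majority of the first-stage information in every direction, one semidefinite program gives a confidence interval for any design.

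## 1 Introduction

Instrumental variables (IVs) recover causal effects from confounded data when they meet three requirements:

- (A1) they move the treatments;
- (A2) they reach the outcome only through the treatments;
- (A3) they share no unmeasured cause with the outcome.

An IV that fails (A2) or (A3) is invalid. Since the analyst rarely knows which IVs these are, a common assumption is only that enough IVs are valid.

Mei, Fan and Guo (2026) develop this idea for $p_d$ treatments and $p_z$ IVs. Each IV votes for a hyperplane of effect vectors. Their generalized majority rule, in its least restrictive form, asks for more than $(p_z+p_d-1)/2$ valid IVs. They also show that $p_d+1$ valid IVs identify the effects almost surely when the coefficients are random.

Their confidence interval avoids a grid search but examines up to $\binom{p_z}{p_d}$ subsets of IVs. With 200 genetic variants and 10 exposures, this exceeds $10^{16}$. We ask how many IVs must be valid for robust inference to be possible in polynomial time.

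### 1.1 Counting Votes

Call a confidence set *$\nu$-honest* if it has nominal coverage whenever at least $\nu p_z$ IVs are valid, whatever the relevance matrix. We want such a set to be short when the relevance coefficients are Gaussian. With unlimited computation, this is possible for every $\nu>0$ once $p_z/p_d\to\infty$ (Proposition 1).

In polynomial time, the answer is governed by

$$\nu_0=1,\qquad \nu_j=\frac{2\cdot4\cdots(2j)}{3\cdot5\cdots(2j+1)}. \tag{1}$$

Let $p_z=\lceil p_d^{\,a}\rceil$, where $a>1$ and $2j<a<2j+2$.

- If $\nu>\nu_j$, our *certified confidence interval* is $\nu$-honest and takes $O(p_z^3)$ operations up to a logarithmic factor. It consists of at most $1/\nu$ intervals of parametric length (Theorems 1 and 2).
- If $\nu<\nu_j$, every polynomial-time $\nu$-honest set extends beyond any prescribed bound with asymptotic probability at least $1-\alpha$, even when all IVs are valid (Theorem 3). This half is conditional on the hardness conjecture in Assumption 3.

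| Exponent $a$ | $(1,2)$ | $(2,4)$ | $(4,6)$ | $(6,8)$ | $(8,10)$ | $a\to\infty$ |
|---|---|---|---|---|---|---|
| Critical valid fraction | $1$ | $2/3$ | $8/15$ | $16/35$ | $128/315$ | $\sim\sqrt{\pi/(2a)}$ |

Since $16/35<1/2<8/15$, the generalized majority rule becomes tractable at the exponent six. Below the exponent two, even the knowledge that 99% of the IVs are valid is not enough. A larger sample of individuals does not help.

The difficulty lies in ruling out rival effects. For point estimation, $L_1$ regression already recovers the effects from an exact reduced form with $O(p_d)$ Gaussian IVs, of which 23% are invalid (Dwork, McSherry and Talwar, 2007). A confidence set must also establish that no distant vector has enough votes.

### 1.2 Weighing Votes

In the instances behind the barrier, the invalid IVs supply most of the information about one hidden combination of treatments. The *information majority rule* excludes this by requiring the valid IVs to supply more than half of the information about every combination.

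Under this rule, a single semidefinite program gives an honest interval with explicit constants, for any relevance matrix and any dimensions (Theorem 4). This extends the guarantee of the weighted median (Bowden et al., 2016) to multiple treatments.

### 1.3 Additional Related Literature

Majority and plurality rules for one treatment were developed by Kang et al. (2016) and Guo et al. (2018). Guo (2023) gives inference that is robust to selection error. Median-type estimators for several treatments appear in Grant and Burgess (2021) and Liang, Sanderson and Windmeijer (2022).

The closest computational work is on list-decodable regression. Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020) use polynomial certificates of anti-concentration and need $p_d^{O(1/\nu^4)}$ observations. The former also identify our polynomial (6) in the case $r=0$. Diakonikolas et al. (2021b) prove a statistical query lower bound by conditional moment matching. In that problem the inliers form a Gaussian sample and the outliers are arbitrary. Here the valid set may be any subset, and coverage is required at every design. Chen and d'Orsi (2022) give low-degree evidence that a related design property cannot be certified with fewer than about $p_d^2$ rows.

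We borrow three techniques.

- Directions are extracted from flattened Hermite tensors, as in Diakonikolas et al. (2021a). The step that gives the sharp exponent is Proposition 2, which holds simultaneously for all responses.
- The lower bound uses the hidden-direction construction of Diakonikolas, Kane and Stewart (2017), with the low-degree calculation of Mao and Wein (2021) and Damian et al. (2024).
- Section 5 adapts the spectrally constrained relaxation of Chen et al. (2021), designed for randomly placed outliers, to confidence sets with an estimated design.

**Structure.** Section 2 sets up the model. Section 3 describes the procedure, and Section 4 gives its theory and the matching barrier. Section 5 treats the information majority rule, and Section 6 concludes. All proofs are in the supplement.

**Notations.** We write $[q]=\{1,\dots,q\}$. The norm $\|\cdot\|$ is Euclidean or spectral, while $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. The $l$-th largest singular value of $T$ is $s_l(T)$, taken to be zero beyond the rank. The closed ball with center $c$ and radius $t$ is $B(c,t)$. Running times count real arithmetic operations. Singular value decompositions, at cubic cost, and semidefinite programs are treated as exact.

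## 2 The Model and the Vote Set

After covariates are partialled out, the linear IV model is

$$Y_i=D_{i\cdot}^\top\beta^*+Z_{i\cdot}^\top\pi^*+u_i,\qquad D_{i\cdot}^\top=Z_{i\cdot}^\top\Upsilon^*+\varepsilon_{i\cdot}^\top,\qquad i\in[n].$$

The reduced-form coefficient of the outcome is $\Gamma^*=\Upsilon^*\beta^*+\pi^*$. The valid set is $\mathcal V^*=\{k:\pi_k^*=0\}$, and its complement is $\mathcal I^*$. Rows such as $\Upsilon_k^*$ are written as column vectors, and $p_z\ge p_d$. The target is $\beta_1^*$.

**Assumption 1.** Given the parameters, the vectors $(\hat\Gamma_k,\hat\Upsilon_k)$, $k\in[p_z]$, are independent and normal, with means $(\Gamma_k^*,\Upsilon_k^*)$ and a known positive definite covariance $\Omega/n$.

This is the usual summary-statistics model for uncorrelated, standardized IVs. Let $\Omega_D$ be the treatment block of $\Omega$, and put

$$\sigma^2(\beta)=(1,-\beta^\top)\,\Omega\,(1,-\beta^\top)^\top .$$

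Fix $\alpha,\nu\in(0,1)$. A set $\mathrm{CI}$ is *$\nu$-honest* if $\Pr\{\beta_1^*\in\mathrm{CI}\}\ge1-\alpha$ for all $(\Upsilon^*,\beta^*,\pi^*)$ with $|\mathcal V^*|\ge\nu p_z$. Weak IVs and locally invalid IVs are both allowed.

The next assumption is used only to bound length.

**Assumption 2 (IV Relevance).** The rows of $\Upsilon^*$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is unknown and $n\Sigma\succeq C_0\Omega_D$ for a sufficiently large constant $C_0$. The pair $(\beta^*,\pi^*)$ may depend on $\Upsilon^*$ in any way, subject to $|\mathcal V^*|\ge\nu p_z$.

The strength condition asks only for a large constant first-stage $F$-statistic in each direction.

Choose $j\ge1$ with $\nu_j<\nu$, and then $\gamma>0$ with

$$4\gamma\le\nu-\nu_j,\qquad(\lfloor1/\nu\rfloor+1)(\nu-3\gamma)\ge1. \tag{2}$$

Constants $C,C_0,C_1$ depend only on $(\alpha,\nu,j,\gamma)$. Let $z$ be the $1-\alpha\gamma/2$ quantile of $N(0,1)$. The *vote set* is

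$$\mathcal B=\Big\{\beta:\ |\hat\Gamma_k-\hat\Upsilon_k^\top\beta|\le z\sigma(\beta)/\sqrt n\ \text{ for at least }(\nu-\gamma)p_z\text{ indices }k\Big\}. \tag{3}$$

We call a subset of $\mathbb R$ *short* if it is covered by at most $\lfloor1/\nu\rfloor$ intervals

$$\beta^{(l)}_1\pm C\sigma(\beta^{(l)})\sqrt{(\Sigma^{-1})_{11}/n} \tag{4}$$

with two properties:

1. Each center satisfies $|\hat\Gamma_k-\hat\Upsilon_k^\top\beta^{(l)}|\le C\sigma(\beta^{(l)})/\sqrt n$ for at least $(\nu-2\gamma)p_z$ IVs.
2. One interval contains $\beta_1^*$ and has $\sigma(\beta^{(l)})\le2\sigma(\beta^*)$.

For $\nu>1/2$, this is a single interval of parametric length. For smaller $\nu$, several intervals are unavoidable, because disjoint groups of $\nu p_z$ IVs can vote for different effects.

**Proposition 1.** Under Assumption 1, the set $\{\beta_1:\beta\in\mathcal B\}$ is $\nu$-honest. If Assumption 2 also holds and $p_z/p_d\to\infty$, it is short with probability tending to one.

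## 3 Robust Inference in Polynomial Time

We cover $\mathcal B$ by a few balls and shrink them repeatedly. Each shrinking step is justified by an inequality checked on the data, so no point of $\mathcal B$ is lost at any design. The procedure uses the constants

$$\eta=\frac{\gamma}{4\sqrt{2j}},\quad b=\frac{\gamma}{8j},\quad m=\Big\lceil\Big(\frac{2\cdot9^j}{b}\Big)^2\Big\rceil,\quad\kappa=\frac1{2m^2},\quad\delta=\gamma\nu,\quad D=\frac3{\sqrt\gamma}.$$

Let $S$ be the least integer with $N:=(1-\kappa)^{-S}\ge8D/\delta$, and put $C_1=4N/\eta$.

### 3.1 First-Stage Standardization

Draw an independent $p_z\times p_d$ standard Gaussian matrix $G$, and set

$$A=(\hat\Upsilon^\top\hat\Upsilon)^{-1/2}(G^\top G)^{1/2},\qquad X=\hat\Upsilon A,\qquad\theta=A^{-1}\beta. \tag{5}$$

These are defined almost surely. The rows of $X$ are $x_k$. Under Assumption 2, the random factor makes $X$ exactly standard Gaussian.

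In these coordinates, the voting tolerance is $w(\theta)=z\sigma(A\theta)/\sqrt n$. It is Lipschitz with the observable constant $L=z\|\Omega_D^{1/2}A\|/\sqrt n$. Write

$$\mathcal N(\theta,\tau)=\big|\{k:|\hat\Gamma_k-x_k^\top\theta|\le\tau\}\big|.$$

The vote set becomes $\Theta=\{\theta:\mathcal N(\theta,w(\theta))\ge(\nu-\gamma)p_z\}$.

### 3.2 Candidate Directions

Let $h_l$ be the orthonormal Hermite polynomials for $N(0,1)$. Define $K$, $P_r$ and the coefficients $a_i(r)$ by

$$K(r)=\sum_{l=0}^{2j}h_l(r)^2,\qquad P_r(t)=\frac1{K(r)}\sum_{l=0}^{2j}h_l(r)h_l(t),\qquad P_r(t)^2=\sum_{i=0}^{4j}a_i(r)h_i(t). \tag{6}$$

The polynomial $P_r^2$ stands in for a vote. It is nonnegative and equals one at $t=r$. Its Gaussian mean is the Christoffel function $1/K(r)$, whose maximum is $\nu_j$. A vote share above $\nu_j$ must therefore show in the nonconstant terms of (6).

To detect those terms, let

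$$H_i(x)=(i!)^{-1/2}\,\mathbb E_g\,(x+\sqrt{-1}\,g)^{\otimes i},\qquad g\sim N(0,I_{p_d}),$$

be the Hermite tensor. It satisfies $\langle H_i(x),v^{\otimes i}\rangle=h_i(x^\top v)$ for unit $v$. We view it as a $p_d^{\lfloor i/2\rfloor}\times p_d^{\lceil i/2\rceil}$ matrix. For $r\in\mathbb R^{p_z}$, put

$$T_i(r)=\frac1{p_z}\sum_{k=1}^{p_z}a_i(r_k)H_i(x_k).$$

The *spectral check* at $r$ is

$$s_1(T_i(r))\le2\cdot9^j\quad\text{and}\quad s_m(T_i(r))\le b\qquad\text{for all }i\in[4j]. \tag{7}$$

We form a list $E(r)$ of at most $8jm^3$ unit vectors in $\mathbb R^{p_d}$. Take the $m$ leading right singular vectors of each $T_i(r)$, $i\in[4j]$. Reshape each into a matrix with $p_d$ rows. Put the $m^2$ leading left singular vectors of that matrix into $E(r)$, with both signs. Where fewer singular vectors exist, take them all.

### 3.3 Inference with the Certified Confidence Interval

**Algorithm 1 (Certified Confidence Interval, CCI).** If any check fails, stop and report $\mathbb R$.

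**Step 1: Initialization.** Check that $\|X\|^2\le2p_z$, that $L\le1/(6C_1)$, and that $\|T_i(0)\|\le b$ for all $i\in[4j]$. Begin with one active center, $0$, and radius $t=C_1(\|\hat\Gamma\|_\infty+w(0))$. Repeat Steps 2 and 3 while an active center remains.

**Step 2: Splitting.** Retire every active ball $B(c,t)$ with $t<C_1w(c)$. Apply $S$ rounds of splitting to the others. In one round, each ball $B(c,s)$ is treated as follows. Set $r=(\hat\Gamma-Xc)/s$ and check (7). Replace the ball by the balls of radius $(1-\kappa)s$ centered at $c$ and at $c+(s/m)e$, $e\in E(r)$.

**Step 3: Screening.** Keep the resulting centers with $\mathcal N(c,Dt/N)\ge(\nu-2\gamma)p_z$. A maximal subset of these with pairwise distances at least $t/4$ becomes the active set. Check that it has at most $1/\nu$ members. Replace $t$ by $t/2$.

**Step 4: Aggregation.** Go through the retired centers in any order. Select $c$ if $\|c-c'\|>C_1w(c')$ for every previously selected $c'$. Check that at most $1/\nu$ centers are selected. Report

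$$\mathrm{CCI}(\alpha)=\bigcup_{c\text{ selected}}\Big[(Ac)_1\pm3C_1w(c)\sqrt{(AA^\top)_{11}}\Big].$$

## 4 Theoretical Justifications for the Certified Confidence Interval

### 4.1 Coverage and Length

Coverage needs no condition on the relevance matrix.

**Theorem 1.** Suppose that Assumption 1 holds and $\nu>\nu_j$. Then $\mathrm{CCI}(\alpha)\supseteq\{\beta_1:\beta\in\mathcal B\}$, so $\mathrm{CCI}(\alpha)$ is $\nu$-honest for every $n$. If $p_z\ge p_d^{2j}$, the number of operations is at most

$$Cp_z^3\log\Big(2+\frac{n\|\hat\Gamma\|_\infty^2+\Omega_{11}}{\lambda_{\min}(\Omega)}\Big).$$

To bound the length, we must show that the checks pass. The vector $r$ depends on $X$ through the invalid effects and through the earlier steps, so $T_i(r)$ is not a sum of independent matrices. The next result handles all $r$ at once. It needs only about as many IVs as the square root of the number of entries of $T_{4j}$.

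**Proposition 2.** Let $X$ be standard Gaussian, with $p_d\to\infty$ and $p_z/(p_d^{2j}\log p_d)\to\infty$. There is a random variable $\Delta\to0$ in probability such that, for all $r\in\mathbb R^{p_z}$, $i\in[4j]$ and $l\ge1$,

$$s_l(T_i(r))\le9^j\big(l^{-1/2}+\Delta\big),\qquad\|T_i(0)\|\le9^j\Delta .$$

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, $\nu>\nu_j$, $p_d\to\infty$, and $p_z/(p_d^{2j}\log p_d)\to\infty$. With probability tending to one, all checks pass and $\mathrm{CCI}(\alpha)$ is short. In particular, if $\nu>1/2$, it is one interval of length at most

$$C\sigma(\beta^*)\sqrt{(\Sigma^{-1})_{11}/n}.$$

*Remark 1.* No separation between valid and invalid IVs is assumed. The length has no factor $p_z^{-1/2}$, which is expected when a fixed fraction of IVs can be locally invalid. Even with an observed Gaussian design, the minimax error then falls at most logarithmically in the number of rows (Diakonikolas et al., 2026).

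### 4.2 Sharpness of the Threshold

The barrier rests on a testing problem. Call a law on $\mathbb R$ *$\ell$-matched* if it shares the moments of degree below $\ell$ with $N(0,1)$ and is a mixture of $N(0,1)$, with positive weight, and finitely many point masses.

Fix two such laws $\mu_0,\mu_1$ and a number $\epsilon\in[0,1)$. We observe $p_z$ pairs $(y_k,x_k)$, where the $y_k$ are i.i.d. Bernoulli$(\epsilon)$.

- Under $\mathbb P_0$, the $x_k$ are i.i.d. $N(0,I_{p_d})$ and independent of $y$.
- Under $\mathbb P_1$, a unit vector $v$ is drawn uniformly. Given $(v,y)$, the $x_k$ are independent. The projection $x_k^\top v$ has law $\mu_{y_k}$, and the orthogonal component is an independent standard Gaussian.

For $\epsilon=0$, this is non-Gaussian component analysis.

**Assumption 3 (Hardness).** Let $p_d\to\infty$ and $p_z=\lceil p_d^{\,a}\rceil$ with a fixed $a<\ell/2$. For every randomized polynomial-time test, the acceptance probabilities under $\mathbb P_0$ and $\mathbb P_1$ differ by $o(1)$.

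This conjecture is supported by statistical query lower bounds (Diakonikolas, Kane and Stewart, 2017; Damian et al., 2024) and sum-of-squares lower bounds (Diakonikolas et al., 2024). Its low-degree form holds unconditionally.

**Proposition 3.** Let $f(y,x_1,\dots,x_{p_z})$ be arbitrary in $y$ and a polynomial of total degree $q=o(p_d\,p_z^{-2/\ell})$ in the $x_k$. Then, uniformly in $f$,

$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\mathrm{Var}_0f}.$$

Low-degree bounds are evidence of hardness and do not prove it. Jia and Vijayaraghavan (2026) give a problem on which they mislead.

**Theorem 3.** Suppose that Assumption 1 holds with $\Omega=I$, and that Assumption 3 holds. Let $j\ge0$, $\nu<\nu_j$, and $p_z=\lceil p_d^{\,a}\rceil$ with $1<a<2j+2$. Let $n$ and $R>0$ be any sequences computable in time polynomial in $p_d$. Fix $\epsilon\ge0$ with $(1-\epsilon)\nu_j>\nu$.

Generate data with a standard Gaussian $\Upsilon^*$ and $\beta^*=0$. Independently, let each $\pi_k^*$ equal $Rp_d$ with probability $\epsilon$ and zero otherwise. Then every $\nu$-honest union of intervals computed in polynomial time satisfies

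$$\liminf_{p_d\to\infty}\Pr\{\mathrm{CI}\not\subset(-R,R)\}\ge1-\alpha. \tag{8}$$

This remains true if coverage is required only where every $p_d$ rows of $\Upsilon^*$ are linearly independent and every $\beta\ne\beta^*$ solves at most $p_d$ of the equations $\Gamma_k^*=\Upsilon_k^{*\top}\beta$. When $\epsilon>0$, one may further restrict to

$$\lambda_{\min}(\Upsilon_{\mathcal V^*}^{*\top}\Upsilon^*_{\mathcal V^*})>c\,p_z$$

for a suitable constant $c>0$.

With $\epsilon=0$, all IVs in the data are valid. The last two statements show that the barrier survives the generalized plurality rule of Mei, Fan and Guo (2026), and that it survives when the valid IVs are jointly strong. For $\nu>1/2$, their generalized majority rule also holds throughout the restricted class once $p_d$ is large.

## 5 Inference under the Information Majority Rule

**Assumption 4 (Information Majority Rule).** For a known $\omega<1/2$,

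$$\Upsilon_{\mathcal I^*}^{*\top}\Upsilon^*_{\mathcal I^*}\preceq\omega\,\Upsilon^{*\top}\Upsilon^* .$$

For $p_d=1$, this is the condition of the weighted median. It neither implies nor follows from a bound on the number of invalid IVs. The constant $1/2$ cannot be raised, since two copies of one design can vote for different effects.

Let $\hat S=\hat\Upsilon^\top\hat\Upsilon$, and let $\mathrm{CD}=n\lambda_{\min}(\Omega_D^{-1/2}\hat S\Omega_D^{-1/2})$ be the Cragg–Donald statistic. Put

$$Q=\sqrt{p_z}+\sqrt{p_d}+\sqrt{2\log(2/\alpha)},\qquad\rho=Q/\sqrt{\mathrm{CD}},\qquad\hat\omega=(\sqrt\omega+2\rho)^2 .$$

Report $\mathbb R$ unless

$$1-2\hat\omega\ge9\rho^2. \tag{9}$$

When (9) holds, let $\xi_k=(\hat\Gamma_k,\hat\Upsilon_k^\top)^\top$. Find symmetric matrices $M,M_1,\dots,M_{p_z}$ of order $p_d+1$ such that

$$\begin{gathered}(M)_{11}=1,\qquad0\preceq M_k\preceq M,\qquad\sum_k\xi_k^\top M_k\xi_k\le\frac{Q^2}{n}\operatorname{tr}(M\Omega),\\ \sum_kM_k\otimes\hat\Upsilon_k\hat\Upsilon_k^\top\succeq(1-\hat\omega)\,M\otimes\hat S.\end{gathered} \tag{10}$$

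If (10) is infeasible, report the empty set. Otherwise write the first column of $M$ as $(1,-\hat\beta^\top)^\top$, put $\hat\sigma^2=\operatorname{tr}(M\Omega)$, and report

$$\hat\beta_1\pm3Q\hat\sigma\sqrt{\frac{(\hat S^{-1})_{11}}{n(1-2\hat\omega)}}.$$

**Theorem 4.** Suppose that Assumptions 1 and 4 hold. For every $n$, $p_z$, $p_d$ and $\Upsilon^*$, with probability at least $1-\alpha$, the reported set contains $\beta_1^*$ and, if (9) holds, has length at most

$$12\,Q\,\sigma(\beta^*)\sqrt{\frac{(\hat S^{-1})_{11}}{n(1-2\hat\omega)}}.$$

Condition (9) holds whenever $\mathrm{CD}\ge400Q^2/(1-2\omega)^2$.

Since $Q^2\asymp p_z$, this length has the order in Theorem 2 when $\hat S\asymp p_z\Sigma$. It needs neither a Gaussian design nor a large ratio $p_z/p_d$.

## 6 Conclusion

With many treatments, a count of valid IVs that suffices statistically need not suffice for computable inference. The fractions $1,2/3,8/15,16/35,\dots$ mark the boundary, while an information majority restores the threshold one half for every design.

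The negative half of the threshold depends on Assumption 3, and the boundary cases $\nu=\nu_j$ and $a=2j$ are not fully settled. Theorem 2 is proved only for Gaussian relevance coefficients. The constants in Algorithm 1 are far too large for applied use, so its role is to locate the threshold. The procedure of Section 5 is the one suited to data, although we have not tested it numerically.

---

# Supplementary Materials

## A Proofs

Throughout, $p=p_z$ and $d=p_d$.

### A.1 Proofs of Sections 2 and 4.1

**Lemma A1.** For every real $r$:

(a) $K(r)\ge K(0)=1/\nu_j$;

(b) $a_0(r)\le\nu_j$, and $|a_i(r)|\le9^j$ for all $i$;

(c) $P_r(t)^2\ge1-\gamma$ whenever $|t-r|\le\eta$.

*Proof.* (a) Odd Hermite polynomials vanish at zero, and $h_{2i}(0)^2=\binom{2i}i4^{-i}$. Induction gives $K(0)=(2j+1)\binom{2j}j4^{-j}=1/\nu_j$.

Let $f=h_{2j+1}$. The Christoffel–Darboux formula and $h_l'=\sqrt l\,h_{l-1}$ give $K=f'^2-ff''$. The Hermite equation $f''=rf'-(2j+1)f$ then gives $K'=rK-ff'$.

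The zeros $\zeta$ of $f$ are real, simple and symmetric about zero. Away from them,

$$\frac{f'}f=\sum_\zeta\frac1{r-\zeta},\qquad\frac K{f^2}=\sum_\zeta\frac1{(r-\zeta)^2}.$$

Therefore

$$\frac{K'}{f^2}=\sum_\zeta\frac{\zeta}{(r-\zeta)^2}=\sum_{\zeta>0}\zeta\Big(\frac1{(r-\zeta)^2}-\frac1{(r+\zeta)^2}\Big),$$

which is nonnegative for $r\ge0$. Since $K$ is even, its minimum is at zero.

(b) With Gaussian $L^q$ norms, $a_0(r)=\|P_r\|_2^2=1/K(r)\le\nu_j$. Gaussian hypercontractivity states that $\|P\|_4\le3^{\deg(P)/2}\|P\|_2$. Hence $|a_i(r)|\le\|P_r^2\|_2=\|P_r\|_4^2\le9^j$.

(c) The vector $h=(h_0,\dots,h_{2j})^\top$ satisfies $h'=Jh$ for a constant matrix $J$ with $\|J\|=\sqrt{2j}$. So

$$P_r(t)=h(r)^\top e^{(t-r)J}h(r)/\|h(r)\|^2 .$$

It follows that $|P_r(t)-1|\le e^{\gamma/4}-1\le\gamma/2$. ∎

Say that a unit vector $v$ is *aligned* with $r\in\mathbb R^p$ if $|x_k^\top v-r_k|\le\eta$ for at least $(\nu-2\gamma)p$ indices $k$.

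**Lemma A2.** Let $X$ be any matrix, and let $v$ be aligned with $r$. Then $\|T_i(r)\|\ge2b$ for some $i\in[4j]$. If (7) holds, then $e^\top v\ge1/m$ for some $e\in E(r)$.

*Proof.* By Lemma A1(c) and (2),

$$\frac1p\sum_kP_{r_k}(x_k^\top v)^2\ge(\nu-2\gamma)(1-\gamma)\ge\nu_j+\gamma .$$

Expand the left side by (6). The constant terms contribute at most $\nu_j$, so $\sum_{i=1}^{4j}\langle T_i(r),v^{\otimes i}\rangle\ge\gamma$. Some term is at least $\gamma/(4j)=2b$. For that $i$, the unit vector $\psi=v^{\otimes\lceil i/2\rceil}$ satisfies $\|T_i(r)\psi\|\ge2b$. This proves the first claim.

Let $u_l$ be the right singular vectors of $T_i(r)$. By (7),

$$4b^2\le b^2+(2\cdot9^j)^2\sum_{l<m}(u_l^\top\psi)^2 .$$

Since $b^2/(2\cdot9^j)^2\ge1/m$, some $l<m$ has $(u_l^\top\psi)^2\ge3/m^2$.

Reshape $u_l$ into a matrix $U$ with $d$ rows, singular values $s_a$ and left singular vectors $e_a$. Then $\sum_as_a^2=1$, and

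$$\sum_as_a^2(e_a^\top v)^2=\|U^\top v\|^2\ge(u_l^\top\psi)^2\ge3/m^2 .$$

Because $s_a^2\le1/a$, the terms with $a>m^2$ sum to at most $1/m^2$. Hence some $a\le m^2$ has $(e_a^\top v)^2\ge2/m^2$. ∎

**Proof of Theorem 1.** Each valid IV violates the inequality in (3) at $\beta^*$ with probability $\alpha\gamma$. By Markov's inequality, more than $\gamma p$ of them do so with probability at most $\alpha$. Thus

$$\Pr\{\beta^*\in\mathcal B\}\ge1-\alpha. \tag{A1}$$

For the inclusion, we may assume that every check passes. Since $\|X\|^2\le2p$, every vector $u$ satisfies

$$\big|\{k:|x_k^\top u|>\sqrt{2/\gamma}\,\|u\|\}\big|\le\gamma p. \tag{A2}$$

We show that, at the start of each pass through Step 2, the active and retired balls cover $\Theta$.

*Initialization.* Suppose that $\theta\in\Theta$ lies outside the initial ball, and put $v=\theta/\|\theta\|$. Every IV voting for $\theta$ satisfies

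$$|x_k^\top v|\le\frac{\|\hat\Gamma\|_\infty+w(0)}{\|\theta\|}+L\le\frac2{C_1}\le\eta .$$

So $v$ is aligned with $0$. Lemma A2 then contradicts the check $\|T_i(0)\|\le b$.

*Splitting.* Let $\theta\in\Theta$ lie in an active ball of radius $t$ that is not retired. Then

$$w(\theta)\le t/C_1+Lt\le\eta t/(2N). \tag{A3}$$

Suppose that $\theta\in B(c,s)$ before some round, so that $s\ge t/N$. Put $\varrho=\|\theta-c\|$. If $\varrho\le(1-\kappa)s$, the new ball centered at $c$ contains $\theta$.

Otherwise let $v=(\theta-c)/\varrho$ and $r=(\hat\Gamma-Xc)/s$. Every IV voting for $\theta$ satisfies

$$|r_k-x_k^\top v|\le\kappa|x_k^\top v|+w(\theta)/s .$$

Our constants give $\kappa\sqrt{2/\gamma}\le\eta/2$. By (A2) and (A3), $v$ is aligned with $r$. Take $e$ from Lemma A2. Then

$$\|\theta-c-(s/m)e\|^2\le\varrho^2-\frac{2\varrho s}{m^2}+\frac{s^2}{m^2}\le\Big(1-\frac1{m^2}\Big)s^2\le(1-\kappa)^2s^2 .$$

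The middle inequality holds because the quadratic in $\varrho\in[0,s]$ is largest at $\varrho=s$. After $S$ rounds, $\theta$ is therefore within $t/N$ of some center $c$.

*Screening.* Apply (A2) to $\theta-c$ and use (A3). At least $(\nu-2\gamma)p$ IVs satisfy

$$|\hat\Gamma_k-x_k^\top c|\le(1+\sqrt{2/\gamma})\,t/N\le Dt/N .$$

So $c$ is kept, and $\theta$ lies within $t/4+t/N\le t/2$ of a new active center. This completes the induction.

*Aggregation.* Every retired center $c$ is within $C_1w(c')$ of a selected center $c'$, so $w(c)\le2w(c')$. Its ball has radius below $C_1w(c)$. Hence

$$\Theta\subseteq\bigcup_{c'\text{ selected}}B\big(c',3C_1w(c')\big). \tag{A4}$$

The image of this union under $\theta\mapsto(A\theta)_1$ is $\mathrm{CCI}(\alpha)$.

*Cost.* We have $w\ge z\sqrt{\lambda_{\min}(\Omega)/n}$, and the radius halves in each pass. All balls therefore retire within the stated logarithmic number of passes. Each pass makes a bounded number of splits. A split costs $O(pd^{4j}+d^{6j})$, which is $O(p^3)$. ∎

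**Proof of Proposition 2.** Fix $i\in[4j]$ and write $H_k=H_i(x_k)$. Orthonormality of the multivariate Hermite polynomials gives $\mathbb EH_k=0$ and

$$\mathbb E\langle H_k,W\rangle^2\le\|W\|_F^2\qquad\text{for every matrix }W. \tag{A5}$$

Define the nonnegative variables

$$\Delta_i=\sup_{\|W\|_*\le1}\Big\{\frac1p\sum_k|\langle H_k,W\rangle|-\mathbb E|\langle H_1,W\rangle|\Big\},\qquad\Delta_i'=\Big\|\frac1p\sum_kH_k\Big\| .$$

Let $\chi_k$ be independent random signs. We use symmetrization, the contraction inequality for the 1-Lipschitz map $|\cdot|$ (Ledoux and Talagrand, 1991), and the duality of the nuclear and spectral norms. They give

$$\mathbb E\Delta_i+\mathbb E\Delta_i'\le C\,\mathbb E\Big\|\frac1p\sum_k\chi_kH_k\Big\| .$$

Tropp (2016) shows that independent centered $d_1\times d_2$ matrices $V_k$ satisfy

$$\mathbb E\Big\|\sum_kV_k\Big\|\le C\sqrt{\varsigma\log(d_1+d_2)}+C\log(d_1+d_2)\Big(\mathbb E\max_k\|V_k\|^2\Big)^{1/2},$$

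where $\varsigma$ is the larger of $\|\sum_k\mathbb EV_kV_k^\top\|$ and $\|\sum_k\mathbb EV_k^\top V_k\|$.

Both dimensions of $H_k$ are at most $d^{2j}$. For a unit vector $u$, summing (A5) over $W=ue^\top$, with $e$ in an orthonormal basis, gives $u^\top\mathbb E[H_kH_k^\top]u\le d^{2j}$. The same bound holds for $H_k^\top H_k$.

The definition of $H_i$ gives $\|H_i(x)\|_F\le\mathbb E_g(\|x\|^2+\|g\|^2)^{i/2}$. Hence $\mathbb E\max_k\|H_k\|^2\le C(d+\log p)^{4j}$. Together these bounds yield

$$\mathbb E\Delta_i+\mathbb E\Delta_i'\le C\sqrt{\frac{d^{2j}\log d}{p}}+C\,\frac{(d+\log p)^{2j}\log d}{p}\to0 .$$

Put $\Delta=\max_i(\Delta_i+\Delta_i')$. Now fix any $r$ and any $l$ not exceeding the rank of $T_i(r)$. Let $W$ be the average of the outer products of its $l$ leading pairs of singular vectors. Then $\|W\|_*=1$ and $\|W\|_F=l^{-1/2}$. By Lemma A1(b) and (A5),

$$s_l(T_i(r))\le\langle T_i(r),W\rangle\le\frac{9^j}p\sum_k|\langle H_k,W\rangle|\le9^j\big(l^{-1/2}+\Delta\big).$$

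Finally, $\|T_i(0)\|=|a_i(0)|\Delta_i'\le9^j\Delta$. ∎

**Lemma A3.** Suppose that

$$|\{k:|x_k^\top u|\le\delta\}|\le\delta p\qquad\text{for every unit vector }u. \tag{A6}$$

Let $c_1,\dots,c_q$ satisfy $\mathcal N(c_i,\tau_i)\ge(\nu-2\gamma)p$, with $\tau_i>0$. Then $q\le1/\nu$ in either of the following cases:

(a) $\tau_i+\tau_l\le\delta\|c_i-c_l\|$ for all $i<l$;

(b) $L\le1/C_1$, $\tau_i=8Dw(c_i)/\eta$, and $\|c_i-c_l\|>C_1w(c_i)$ for all $i<l$.

*Proof.* (a) An IV counted for both $c_i$ and $c_l$ satisfies $|x_k^\top(c_i-c_l)|\le\delta\|c_i-c_l\|$. By (A6), there are at most $\delta p$ such IVs.

If the claim fails, keep exactly $q=\lfloor1/\nu\rfloor+1$ centers. By Bonferroni's inequality and (2), the IVs counted for them number at least

$$q(\nu-2\gamma)p-\binom q2\delta p\ge q\Big(\nu-\frac{5\gamma}2\Big)p>p,$$

which is impossible.

(b) The Lipschitz bound gives $w(c_i)+w(c_l)\le3\|c_i-c_l\|/C_1$. Since $24D/(\eta C_1)=6D/N\le\delta$, case (a) applies. ∎

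**Proof of Theorem 2.** The rows of $\hat\Upsilon$ are i.i.d. $N(0,\Sigma+\Omega_D/n)$. By invariance under left rotations, $\hat\Upsilon(\hat\Upsilon^\top\hat\Upsilon)^{-1/2}$ is a uniformly distributed orthonormal frame. The frame $G(G^\top G)^{-1/2}$ has the same law and is independent of $G^\top G$. Hence $X$ in (5) has the law of $G$.

The following events have probability tending to one whenever $p/d\to\infty$.

1. We have $\|X\|^2=\|G\|^2\le2p$ and $\hat\Upsilon^\top\hat\Upsilon\succeq p\Sigma/2$, by the standard bounds on Gaussian singular values (Vershynin, 2018). Thus $AA^\top\preceq4\Sigma^{-1}$. It follows that $L\le2z/\sqrt{C_0}\le1/(6C_1)$ for large $C_0$.
2. Condition (A6) holds. Each slab in (A6) has Gaussian measure at most $0.8\delta$. Slabs have VC dimension $O(d)$, so their empirical measures converge uniformly at rate $\sqrt{d/p}$.
3. We have $\beta^*\in\mathcal B$, by the law of large numbers applied to the violations counted for (A1).

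By Proposition 2, we also have $\Delta\le m^{-1/2}$ with probability tending to one. On these events, Step 1 passes and (7) holds for every $r$. The check in Step 3 passes by Lemma A3(a), because $2Dt/N\le\delta t/4$.

The initial ball is not retired. A center $c$ retired at radius $t$ was therefore screened in the previous pass, with tolerance $2Dt/N<8Dw(c)/\eta$. Lemma A3(b) shows that the check in Step 4 passes. This tolerance also gives the first property of a short set.

The bound $AA^\top\preceq4\Sigma^{-1}$ gives the widths in (4). By (A4), $\theta^*=A^{-1}\beta^*$ lies in $B(c,3C_1w(c))$ for some selected $c$. Then $w(c)\le w(\theta^*)+w(c)/2$, so $\sigma(Ac)\le2\sigma(\beta^*)$. This is the second property. ∎

**Proof of Proposition 1.** Honesty is (A1). For the length, work on events 1–3 of the preceding proof. Select points of $\Theta$ one at a time, each outside the balls $B(c,C_1w(c))$ around the earlier ones. By Lemma A3(b), this stops after at most $1/\nu$ points, whose balls then cover $\Theta$. The last paragraph of the preceding proof applies to these balls. ∎

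### A.2 Proofs of Section 4.2

**Proof of Proposition 3.** Put $\hat\mu_y(l)=\int h_l\,d\mu_y$. Then $\hat\mu_y(0)=1$, and $\hat\mu_y(l)=0$ for $0<l<\ell$. There are finitely many atoms, so Cramér's bound $|h_l(t)|\le e^{t^2/4}$ gives $\hat\mu_y(l)^2\le B^l$ for a constant $B$.

Under $\mathbb P_1$, for $s\in\mathbb R^d$,

$$\mathbb E\big[e^{s^\top x_k-\|s\|^2/2}\mid v,y\big]=\sum_l\hat\mu_{y_k}(l)\frac{(s^\top v)^l}{\sqrt{l!}} .$$

Compare coefficients of $s$. For a multi-index $\iota$, the orthonormal Hermite polynomial $h_\iota(x_k)$ has conditional mean $\hat\mu_{y_k}(|\iota|)\sqrt{|\iota|!/\iota!}\;v^\iota$.

Let $\phi$ range over the orthonormal Hermite products in $(x_1,\dots,x_p)$ of degrees $1$ to $q$. Let $v'$ be an independent copy of $v$. The multinomial theorem gives

$$\sum_\phi\big(\mathbb E_1[\phi\mid y]\big)^2=\sum_{t=1}^q\mathbb E(v^\top v')^t\sum_{l_1+\dots+l_p=t}\ \prod_k\hat\mu_{y_k}(l_k)^2 .$$

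A nonzero product has at most $t/\ell$ positive indices $l_k$, so there are at most $2^tp^{t/\ell}$ such products. Also $0\le\mathbb E(v^\top v')^t\le(t/d)^{t/2}$. The sum is therefore at most

$$\sum_{t\ge1}\big(2Bp^{1/\ell}\sqrt{q/d}\big)^t=o(1),$$

uniformly in $y$.

Expand $f$ in the $\phi$ for each $y$ and apply Cauchy–Schwarz. The two conditional means differ by at most $o(1)\sqrt{\mathrm{Var}_0(f\mid y)}$. The law of $y$ is the same under both hypotheses, so averaging over $y$ completes the proof. ∎

The next lemma is the classical extremal property of Gaussian quadrature.

**Lemma A4.** If $0<q<1/\sum_{l=0}^{2j+1}h_l(r)^2$, there is a $(4j+4)$-matched law with mass at least $q$ at $r$. For $r=0$, the upper bound on $q$ equals $\nu_j$.

*Proof.* Choose $q'>0$ with $q\sum_{l\le2j+1}h_l(r)^2<1-q'$. For $g\sim N(0,1)$, define

$$\mathcal L(f)=(1-q')\,\mathbb Ef(g)-qf(r).$$

By Cauchy–Schwarz, $\mathcal L(P^2)>0$ for every nonzero polynomial $P$ of degree at most $2j+1$. So $\langle P,P'\rangle=\mathcal L(PP')$ is an inner product on these polynomials.

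Define a self-adjoint operator $J$ by $\langle JP,P'\rangle=\mathcal L(tPP')$. It multiplies by $t$ on degrees at most $2j$, so $J^l1=t^l$ for $l\le2j+1$. Consequently $\langle J^l1,1\rangle=\mathcal L(t^l)$ for all $l\le4j+3$.

The spectral measure of $J$ at the vector $1$ is thus a positive measure with finitely many atoms and these moments. Adding $q'N(0,1)$ and a mass $q$ at $r$ gives the required law. The last claim follows from $h_{2j+1}(0)=0$ and the formula for $K(0)$, which also holds for $j=0$. ∎

**Proof of Theorem 3.** Choose $q_0$ with $\nu/(1-\epsilon)<q_0<\nu_j$. Lemma A4 gives $(4j+4)$-matched laws $\mu_0$ and $\mu_1$, with mass at least $q_0$ at $0$ and at least some $q_1>0$ at $1$, respectively. Assumption 3 applies because $a<2j+2$.

Given a sample $(y_k,x_k)_{k\in[p]}$, set $\Upsilon_k^*=x_k$ and $\Gamma_k^*=Rd\,y_k$. Add noise as in Assumption 1, run the procedure, and accept if $\mathrm{CI}\not\subset(-R,R)$. This is a polynomial-time test. Under $\mathbb P_0$, the simulated data have the law described in the theorem.

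Under $\mathbb P_1$, the same reduced form is generated by $\beta^*=Rd\,v$ and $\pi^*=\Gamma^*-\Upsilon^*\beta^*$. The valid set is $\mathcal V^*=\{k:x_k^\top v=y_k\}$. Each IV belongs to it independently, with probability at least $(1-\epsilon)q_0>\nu$. Hence $|\mathcal V^*|\ge\nu p$ with probability tending to one.

Also $|v_1|\ge1/d$ with probability tending to one, and then $|\beta_1^*|\ge R$. By honesty, the test accepts under $\mathbb P_1$ with probability at least $1-\alpha-o(1)$. Assumption 3 gives (8).

It remains to treat the restricted classes. When $\epsilon>0$,

$$\mathbb E_1\big[\mathbf 1\{k\in\mathcal V^*\}x_kx_k^\top\mid v\big]=\Pr\{k\in\mathcal V^*\}(I-vv^\top)+\Pr\{k\in\mathcal V^*,y_k=1\}\,vv^\top\succeq\epsilon q_1I .$$

The rows are sub-Gaussian and $p/d\to\infty$. Covariance concentration (Vershynin, 2018) shows that the eigenvalue restriction holds with $c=\epsilon q_1/2$, with probability tending to one. This restriction defines an open set of parameters.

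Now fix $\beta^*$ and $\mathcal V^*$. Consider all $d\times d$ minors of $\Upsilon^*$, and all $(d+1)\times(d+1)$ minors of $(\Upsilon^*,\pi^*)$ that include an invalid row. Each is a nonzero polynomial in $(\Upsilon^*,\pi^*_{\mathcal I^*})$. They are therefore all nonzero on a dense set.

On that set, $d+1$ of the equations $\Upsilon_k^{*\top}(\beta-\beta^*)=\pi_k^*$ can hold together only if all $d+1$ IVs are valid, which forces $\beta=\beta^*$. So the first two restrictions hold on a dense set. The law of the data is continuous in total variation as a function of the parameters. Coverage on the dense set thus extends to the parameters used above. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 4.** Put $\sigma^*=\sigma(\beta^*)$ and $e=\hat\Gamma-\hat\Upsilon\beta^*-\pi^*$. The vector $\sqrt n\,e/\sigma^*$ and the matrix $\sqrt n(\hat\Upsilon-\Upsilon^*)\Omega_D^{-1/2}$ are both standard Gaussian.

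A $p\times d$ standard Gaussian matrix has norm above $\sqrt p+\sqrt d+t$ with probability at most $e^{-t^2/2}$. So, with probability at least $1-\alpha$, both norms are at most $Q$. We work on this event and assume (9).

By the definition of $\rho$, every $u\in\mathbb R^d$ satisfies

$$\|(\hat\Upsilon-\Upsilon^*)u\|\le Q\|\Omega_D^{1/2}u\|/\sqrt n\le\rho\|\hat\Upsilon u\| . \tag{A7}$$

Assumption 4 then gives $\|\hat\Upsilon_{\mathcal I^*}u\|\le\{\sqrt\omega(1+\rho)+\rho\}\|\hat\Upsilon u\|$. Hence

$$\hat\Upsilon_{\mathcal I^*}^\top\hat\Upsilon_{\mathcal I^*}\preceq\hat\omega\hat S. \tag{A8}$$

It follows that (10) is feasible: take $M=(1,-\beta^{*\top})^\top(1,-\beta^{*\top})$ and $M_k=\mathbf 1\{k\in\mathcal V^*\}M$.

Now take any feasible point. Since $M\succeq0$ and $(M)_{11}=1$, the matrix $M$ is the second moment of a random vector $(1,-\tilde\beta^\top)^\top$. This vector has $\mathbb E\tilde\beta=\hat\beta$ and $\mathbb E\sigma^2(\tilde\beta)=\hat\sigma^2$. Let $F=(\beta^*,I_d)$ and $f_k=F^\top\hat\Upsilon_k$, and define $\Lambda\ge0$ by

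$$\Lambda^2=\operatorname{tr}(FMF^\top\hat S)=\mathbb E\|\hat\Upsilon(\tilde\beta-\beta^*)\|^2 .$$

Let $\mathbf e_a$ be the standard basis of $\mathbb R^d$. Evaluating the last constraint of (10) at the vector $\sum_aF^\top\mathbf e_a\otimes\mathbf e_a$ gives

$$\sum_kf_k^\top M_kf_k\ge(1-\hat\omega)\Lambda^2 .$$

By $M_k\preceq M$ and (A8), the invalid IVs contribute at most $\hat\omega\Lambda^2$ to this sum.

For a valid IV, $f_k=\xi_k-(e_k,0,\dots,0)^\top$, and $(M_k)_{11}\le1$. Put $g=\sqrt{1-2\hat\omega}$. The triangle inequality for the seminorm defined by the $M_k$ gives

$$g\Lambda\le\Big(\sum_{k\in\mathcal V^*}f_k^\top M_kf_k\Big)^{1/2}\le\Big(\sum_k\xi_k^\top M_k\xi_k\Big)^{1/2}+\|e\|\le\frac{Q(\hat\sigma+\sigma^*)}{\sqrt n}. \tag{A9}$$

Moreover, $|\sigma(\tilde\beta)-\sigma^*|\le\|\Omega_D^{1/2}(\tilde\beta-\beta^*)\|$. With (A7), this gives

$$Q|\hat\sigma-\sigma^*|/\sqrt n\le\rho\Lambda. \tag{A10}$$

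Condition (9) says that $\rho\le g/3$. Combining (A9) and (A10) yields

$$\Lambda\le\frac{3Q\min(\hat\sigma,\sigma^*)}{g\sqrt n}.$$

Substituting this into (A10) gives $\hat\sigma\le2\sigma^*$. By Jensen's and the Cauchy–Schwarz inequalities, $|\hat\beta_1-\beta_1^*|\le\Lambda\sqrt{(\hat S^{-1})_{11}}$. This proves both the coverage and the length bound.

Finally, the stated bound on $\mathrm{CD}$ means that $\rho\le(1-2\omega)/20$. Then $\hat\omega\le\omega+4\rho$, so $1-2\hat\omega\ge12\rho\ge9\rho^2$. ∎
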